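\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Zc}{Z^{\circ}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\Wh}{\widehat W}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sh}{\mathsf S}

\begin{document}

\begin{center}
{\Large\bf Short-Range Extent and Mid-Range Dependence of Spatial Extremes: A Representation Theorem and Sharp Risk Bounds}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

Models for extremes over large domains are often designed as if their behavior at short and at intermediate distances could be chosen separately. We show that stationarity ties the two together. Suppose that a stationary field on $\R^d$ with exponential margins has a Heffernan--Tawn conditional limit away from the conditioning site, with a smooth nondegenerate trend $\alpha(s)x$ and scale $x^\beta$, $0\le\beta<1$. Then, near that site, joint exceedances of a level $u$ are confined to lags of order $u^{\beta-1}$, which rules out short-range asymptotic dependence. Our main theorem characterizes all stochastically continuous joint limits of the residual process and of the peak viewed on this critical scale, and realizes each of them by an explicit mixing process. It also identifies the limits, with a random trend, that arise when short-range asymptotic dependence coexists with long-range independence. For $0<\beta<1$, the probability of an exceedance anywhere in a box $D$, whose lags can be detected from the trend, is asymptotically at least $\HH|D|u^{d(1-\beta)}e^{-u}$. The constant $\HH$ is the expected height of a Pitman posterior computed from the conditional model alone, and it is attained whenever this posterior has a density. For Gaussian residuals it is given by a Fisher information. Finally, $\beta\ge1/2$ whenever the Hessian near an extreme is at most of the order of that extreme, and at $\beta=1/2$ a deterministic limiting profile in $C^2$ forces the residual process to have a Gaussian convolution factor.

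\medskip\noindent
{\bf Keywords:} Asymptotic independence; Conditional extremes; Extremal range; Fisher information; Pickands constant; Storm process; Time-change formula.

\section{Introduction}\label{sec:intro}

The damage caused by a heatwave or a rainstorm depends on the size of the area where record levels are reached, and also on how severe conditions are in the much larger area around it. A model for extremes over a large region has to describe both. Consider a stationary field $X$ with unit exponential margins, and let
\begin{equation}\label{eq:chi}
\chi_u(h)=\pr\{X(h)>u\mid X(0)>u\},\qquad \chi(h)=\lim_{u\to\infty}\chi_u(h).
\end{equation}
The field is asymptotically dependent (AD) at lag $h$ if $\chi(h)>0$, and asymptotically independent (AI) if $\chi(h)=0$. \citet{HHB} argue that a realistic precipitation model should be AD at short range, AI at mid range and independent at long range, and that it should be defined as a single unconditional process.

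Two families of models pursue this kind of behavior. The first builds the field from local shocks. It includes the SHOT model of \citet{HHB}, the Cauchy convolutions of \citet{KH} and the scale mixtures of \citet{Shi}. These are genuine processes, whose mid-range behavior is whatever the construction happens to produce. The second family prescribes that behavior directly. Following \citet{HT}, \citet{WT} assume that, given a large value $X(0)=x$,
\begin{equation}\label{eq:HT}
X(s)\approx\alpha(s)\,x+x^{\beta}Z(s),
\end{equation}
for a trend $\alpha$ and a residual process $Z$. Short-range AD is introduced by setting $\alpha=1$ near the origin. This model scales to high dimensions \citep{Simpson}, but \citet{HHB} object that it has no unconditional representation. Its consistency has been studied for a fixed finite set of variables \citep{HT,DR,LT}, and in the same setting \citet{NW} relate $\alpha$ and $\beta$ to the limit set of the sample cloud.

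A separate literature describes the immediate neighborhood of an extreme by magnifying space as the threshold grows \citep{Pickands,KSH}. \citet{CDO} and \citet{Campbell} compute and estimate the index $\theta$ for which high excursions have size $u^{-\theta}$. The latter also discuss the related notion of domain-scaled regular variation, due to Strokorb and coauthors. In this literature $\theta$ is derived model by model. We are not aware of a general result relating it to \eqref{eq:HT}.

We here determine which short-range and mid-range limits can belong to the same stationary field. The mechanism is simple. If $X(0)$ and $X(h)$ are both extreme, then \eqref{eq:HT} holds around both sites. The two predictions for a distant site differ by about $u\,h^\top\nabla\alpha(s)$, and the residual has to absorb this difference. Distant observations therefore locate the conditioning site, and a peak cannot be wider than the error of that localization. We obtain four results from this idea, for smooth nondegenerate trends and stochastically continuous limits. (i) The exponents satisfy
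\[
\beta+\theta\ge1 .
\]
In particular, no stationary field is AD at short range and follows \eqref{eq:HT} at mid range with $\beta<1$ and real-valued residuals. (ii) When $\beta+\theta=1$, we give a necessary and sufficient representation for the joint limit of the peak and the residual. It covers the transition from AD to independence sought by \citet{HHB}, and every admissible limit is realized by an explicit unconditional process. (iii) For $0<\beta<1$, a conditional model implies lower bounds on local and regional exceedance probabilities. Under an absolute continuity condition, one process attains all of these bounds. (iv) Fields that are smooth relative to the size of their extremes have $\beta\ge1/2$, and a convolution theorem holds at $\beta=1/2$ when the limiting profile is deterministic.

Several of our tools are borrowed. We extend the time-change formula of \citet{BS} to two spatial scales, and combine it with the anchoring technique used for tail processes by \citet{DHS}, \citet{Planinic} and \citet{Soulier}. For the peak alone, our representation reduces to their mixed moving maxima representation. The construction builds on the storm processes of \citet{Smith} and \citet{Schlather}, with shapes that depend on magnitude as in \citet{HOT21}. The statistical interpretation draws on \citet{Pitman}, \citet{Hajek} and \citet{LeCam}. What is new is the link between the two scales.

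In \S\ref{sec:model} we define the limits, construct the process and state the representation theorem. In \S\ref{sec:appl} we derive the risk bounds and treat Gaussian residuals and smooth fields, and \S\ref{sec:disc} discusses limitations. Complete proofs follow in the Supplementary Material.

\section{Modeling}\label{sec:model}

\subsection{The conditional model at two spatial scales}\label{sec:setting}

Throughout, $X$ is a jointly measurable, strictly stationary field on $\R^d$ with unit exponential margins, defined on a complete probability space. We write $\pr_u$ for probability conditional on $X(0)>u$, and $|\cdot|$ for Lebesgue measure. Given an open set $S$, a function $\alpha$ on $S$, and exponents $\beta\in[0,1]$ and $\theta\ge0$, put $\ell_u=u^{-\theta}$ and
\[
\Zh(s)=\frac{X(s)-\alpha(s)X(0)}{X(0)^\beta},\quad s\in S,\qquad\quad
\Wh_u(t)=\exp\{X(\ell_ut)-X(0)\},\quad t\in\R^d .
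\]
We say that $X$ has the \emph{two-scale limit} $(Z,W)$ if, under $\pr_u$ as $u\to\infty$,
\begin{equation}\label{eq:limit}
\big(X(0)-u,\ \Zh,\ \Wh_u\big)\Longrightarrow(E,Z,W)
\end{equation}
in finite-dimensional distributions. Here $E$ is unit exponential and independent of $(Z,W)$, and the processes $Z$ and $W$ are real-valued and stochastically continuous. We always use measurable versions of them. Since $W(0)=1$, stochastic continuity of $W$ means that the peak is visible on the scale $\ell_u$.

If \eqref{eq:limit} holds without its last component, we say that $X$ has the \emph{conditional limit} $Z$. This is the assumption of \citet{WT} with power normalization, except that we require it only on $S$, which may be a thin annulus far from the origin. Convergence need not be uniform in the sites. We consider two cases.

\begin{description}
\item[Case A (deterministic trend).] $0\le\beta<1$, $S\subset\R^d\setminus\{0\}$, the function $\alpha:S\to(0,1)$ is continuously differentiable, and $\alpha,\partial_1\alpha,\dots,\partial_d\alpha$ are linearly independent on $S$.
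\item[Case B (random trend).] $\beta=1$, $\theta=0$, $\alpha=0$, $S=\R^d$, and $|\{s:Z(s)=1\}|<\infty$ almost surely.
\end{description}

The independence condition in Case A holds for every isotropic trend that is nonconstant on an annulus. In Case B the field is AD at short range and $Z$ is the limit of $X(\cdot)/X(0)$. Its last condition is automatic under long-range independence, because then $Z(s)=0$ for all large $\|s\|$.

\subsection{A storm process with magnitude-dependent shape}\label{sec:construction}

\subsubsection{General construction}

A \emph{storm pair} consists of two measurable real-valued processes on a probability space $(\Omega,P)$: a process $\Zc$ on $S$, and a random probability density $V$ on $\R^d$. In Case A we require $\Zc$ to be stochastically continuous. In Case B we require that, up to null sets, $0\le \Zc\le1$ and $\{V>0\}\subset\{\Zc=1\}$, and that the latter set has finite measure. The \emph{displacement} $T$ is a random vector that has density $V(\omega,\cdot)$ given $\omega\in\Omega$. It will be the position of the conditioning site relative to the storm center, in units of $\ell_u$.

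Let $\kappa(r)=\min\{1,(2-2r)_+\}$. For $x\ge1$, let $r_x=\ell_x^{1/2}$ if $\theta>0$ and $r_x=x$ if $\theta=0$, and let
\[
\psi_x(s)=\kappa(\|s\|/x)\,\min\big[1,\{x\,{\rm dist}(s,S^c)-1\}_+\big],\qquad {\rm dist}(s,\emptyset)=\infty.
\]
This cutoff has compact support in $S$, and equals one on any given compact subset of $S$ for large $x$. A storm of magnitude $x$ has the shape
\begin{equation}\label{eq:storm}
G_x(s,\omega)=\max\Big[\,0,\ \ x+\log\{\kappa(\|s\|/r_x)V(s/\ell_x)\},\ \ \psi_x(s)\min\{x\alpha(s)+x^\beta \Zc(s),\,x-\sqrt x\}\Big].
\end{equation}
We call the second term the \emph{core} and the third the \emph{skirt}. Let $\{(y_i,x_i,\omega_i)\}$ be a Poisson process on $\R^d\times[1,\infty)\times\Omega$ with intensity $\ell_x^{-d}e^{-x}\dd y\dd x\,P({\rm d}\omega)$, and set
\begin{equation}\label{eq:X0}
X_0(s)=\max_iG_{x_i}(s-y_i,\omega_i).
\end{equation}
Because $G_x$ vanishes for $\|s\|>x$, only finitely many storms reach any bounded set.

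\subsubsection{Full model specification}

It remains to standardize the margins. Let $U$ be an independent, continuous stationary field with uniform margins and a finite range of dependence, such as a transformed Gaussian field. The marginal distribution function $F$ of $X_0+Ue^{-X_0}$ is continuous, so
\begin{equation}\label{eq:full}
X(s)=-\log\big[1-F\{X_0(s)+U(s)e^{-X_0(s)}\}\big]
\end{equation}
has unit exponential margins. This field is stationary and mixing, being a translation-equivariant function of the Poisson process and $U$. It has continuous paths if $\Zc$ and $V$ do. It is exactly independent beyond a finite distance if $S$ is bounded (Case A with $\theta>0$), or if $\Zc$ and $V$ vanish outside a fixed ball (Case B).

\subsection{Model properties}\label{sec:props}

We begin with a restriction that applies to every stationary field. Call a lag $h$ \emph{detectable} if $\alpha(s+h)\ne\alpha(s)$ for some $s$ with $s,s+h\in S$. In Case A all sufficiently small nonzero lags are detectable. All nonzero lags are detectable if $S$ is the exterior of a ball and $\alpha$ strictly decreases with distance.

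\begin{prop}\label{prop:order}
In Case A, suppose only that $\Zh(s)$ is tight under $\pr_u$ as $u\to\infty$, for each $s\in S$. Let $K$ be a compact set whose nonzero elements are detectable. Then
\[
\lim_{M\to\infty}\ \limsup_{u\to\infty}\ \sup\{\chi_u(h):h\in K,\ \|h\|>Mu^{\beta-1}\}=0 ,
\]
where the supremum of the empty set is zero. In particular, $\chi(h)=0$ at every detectable lag.
\end{prop}

The proof is in \S\ref{S:order}. To obtain AD up to a distance $\Delta>0$, \citet{WT} take
\begin{equation}\label{eq:WT}
\alpha_\Delta(s)=\exp\big[-\{(\|s\|-\Delta)_+/\lambda\}^{k}\big],\qquad\lambda,k>0 .
\end{equation}
Apply Proposition~\ref{prop:order} on $S=\{\|s\|>\Delta\}$. If the residuals there are real-valued and the scale is $O(x^\beta)$ for some $\beta<1$, then $\chi(h)=0$ for \emph{all} $h\ne0$, whatever is assumed inside the ball. So this version of the conditional model is not the limit of any stationary field with short-range AD.

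The proposition also bears on the geometry of excursion sets. For regular isotropic fields, \citet[Theorem~2]{CDO} show that $\chi_u(h_u)\to1$ when $h_u$ is negligible compared with the ratio of area to perimeter. For such fields in Case A, the perimeter-based scaling index of \citet{Campbell} is therefore at least $1-\beta$.

Our main result says that the construction of \S\ref{sec:construction} produces every limit on the critical scale.

\begin{thm}\label{thm:main}
Let $Z$ and $W$ be stochastically continuous processes on a common probability space.
\begin{enumerate}
\item[(a)] In Case A with $\theta<1-\beta$, no stationary field has a two-scale limit.
\item[(b)] In Case A with $\theta=1-\beta$, and in Case B, $(Z,W)$ is the two-scale limit of a stationary field if and only if, for some storm pair, it has the finite-dimensional distributions of
\begin{equation}\label{eq:rep}
W(t)=\frac{V(T+t)}{V(T)},\qquad
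Z(s)=\begin{cases}
\Zc(s)+T^\top\nabla\alpha(s)-\alpha(s)\log V(T),&\beta=0,\\
\Zc(s)+T^\top\nabla\alpha(s),&0<\beta<1,\\
\Zc(s+T),&\beta=1.
\end{cases}
\end{equation}
\item[(c)] In Case A with $\theta>1-\beta$, and for pairs with $\int W<\infty$ almost surely, the same equivalence holds with the term $T^\top\nabla\alpha(s)$ deleted.
\end{enumerate}
In (b) and (c), the limit is attained by the field \eqref{eq:full}.
\end{thm}

The proof is in \S\S\ref{S:order}--\ref{S:suff}. The content of \eqref{eq:rep} is that the same displacement $T$ appears at both scales. A wide peak makes $T$ variable, and this variability must show in the residual wherever the trend has a slope. Part (c) shows that the constraint disappears for narrower peaks. For $0<\beta<1$, every stochastically continuous residual in Case A thus has an unconditional representation, provided that its extremes may be sufficiently localized.

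Case B describes, at the level of \eqref{eq:limit}, every way in which a stationary field can pass from AD to long-range independence. The limiting trend is a profile with a plateau, seen from a random point of that plateau, and
\[
\chi(h)=\E\min\{1,W(h)\}=\E\int\min\{V(t),V(t+h)\}\dd t .
\]
This suggests how to repair \eqref{eq:WT}. Take $\Zc=\alpha_\Delta$, and let $V$ be a continuous density that is positive exactly on $\{\|t\|<\Delta\}$. Then \eqref{eq:full} is a continuous stationary field that is AD exactly at lags shorter than $2\Delta$, and its conditional trend is $\alpha_\Delta(s+T)$.

\section{Applications: risk bounds and smooth fields}\label{sec:appl}

\subsection{Local and spatially aggregated risk}

In this subsection and the next, we are in Case A with $0<\beta<1$ and $\ell_u=u^{\beta-1}$. We ask what a conditional limit implies about risk when nothing is assumed about the peak.

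By linear independence, there is a linear map $c$ with values in $\R^d$, depending on finitely many values of a function on $S$, such that
\begin{equation}\label{eq:c}
c(\partial_j\alpha)=e_j,\quad j=1,\dots,d,\qquad c(\alpha)=0,
\end{equation}
where the $e_j$ are the unit vectors. Let $Z^\perp=Z-c(Z)^\top\nabla\alpha$, and let $\Pi$ be the conditional distribution of $c(Z)$ given $Z^\perp$. Up to a translation, $\Pi$ is the posterior of \citet{Pitman} for $t$ when $Z-t^\top\nabla\alpha$ is observed and the prior is flat. A different choice of $c$ only translates it. Define
\[
\HH=\E\|\Pi\|_\infty\in(0,\infty],
\]
where $\|\Pi\|_\infty$ is the essential supremum of the density of $\Pi$, and is infinite if there is no density. For finite measures, $\|\bigvee_j\mu_j\|$ denotes the mass of the smallest measure that is at least as large as each $\mu_j$.

\begin{thm}\label{thm:risk}
In Case A with $0<\beta<1$, let $X$ be any stationary field with conditional limit $Z$.
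\begin{enumerate}
\item[(a)] For all $t_1,\dots,t_n\in\R^d$ and $x_1,\dots,x_n\ge0$,
\[
\liminf_{u\to\infty}e^u\,\pr\{X(\ell_ut_j)>u+x_j\text{ for some }j\}\ \ge\ \E\Big\|\bigvee_{j}e^{-x_j}\,\Pi(\cdot+t_j)\Big\| .
\]
\item[(b)] If $D$ is a compact box of positive volume and all nonzero lags in $D-D$ are detectable, then
\[
\liminf_{u\to\infty}\ \frac{\pr\{\sup_{s\in D}X(s)>u\}}{u^{d(1-\beta)}e^{-u}}\ \ge\ \HH\,|D| .
\]
\item[(c)] If $\Pi$ almost surely has a density, then, for a suitable version $V$ of it, the field \eqref{eq:full} built from $(Z^\perp,V)$ with $\theta=1-\beta$ has conditional limit $Z$. For this field all the limits in (a) and (b) exist and equal their lower bounds.
\end{enumerate}
\end{thm}

The proof is in \S\ref{S:risk}. By part (c), the widest peak compatible with a conditional model is the log-posterior density of the storm center given the distant observations. The constant $\HH$ is then the smallest Pickands-type constant that the model allows. When $\HH<\infty$, part (b) says that the return level of the regional maximum exceeds the single-site return level $u$ by at least $d(1-\beta)\log u+\log(\HH|D|)+o(1)$.

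\subsection{Gaussian residuals}

Residuals are often modeled as Gaussian. In that case $\Pi$ is normal, with a nonrandom covariance matrix $\Sigma$. Write $\Phi$ for the standard normal distribution function.

\begin{cor}\label{cor:gauss}
In Case A with $0<\beta<1$, let $Z$ be Gaussian. Then $\Sigma$ is nonsingular if and only if $\partial_1\alpha,\dots,\partial_d\alpha$ lie in the reproducing kernel Hilbert space of $Z$. If $\Sigma$ is singular, then $\HH=\infty$ and $Z$ is not part of any two-scale limit with $\theta=1-\beta$. Otherwise $J=\Sigma^{-1}$ is the Gram matrix of these derivatives, that is, the Fisher information for $t$, and the following hold.
\begin{enumerate}
\item[(a)] $\HH=(2\pi)^{-d/2}(\det J)^{1/2}$, and every stationary field with conditional limit $Z$ satisfies the sharp bound
\[
\limsup_{u\to\infty}\chi_u(u^{\beta-1}t)\le2-2\Phi\{(t^\top Jt)^{1/2}/2\}.
\]
\item[(b)] A process $W$ can accompany $Z$ in a two-scale limit with $\theta=1-\beta$ if and only if it is generated, as in \eqref{eq:rep}, by a random density whose mean is the ${\rm Normal}(0,\Sigma)$ density.
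\item[(c)] A nonrandom density generates such a $W$ if and only if it is a normal density with covariance matrix at most $\Sigma$.
\end{enumerate}
\end{cor}

The proof is in \S\ref{S:gauss}. The bound in (a) is the tail correlation of the \citet{Smith} model, which is thus the most strongly dependent local limit that Gaussian residuals permit.

As an example, let $X$ be the marginal transform of a smooth standard Gaussian field $Y$. Suppose that its correlation satisfies $0<\rho<1$ on $S=\R^d\setminus\{0\}$, and that $\Lambda={\rm Var}\{\nabla Y(0)\}$ is nonsingular. Then $\alpha=\rho^2$, $\beta=1/2$, and $Z$ is distributed as $\sqrt2\rho\{Y-\rho Y(0)\}$ \citep{WT}. The vector $-\sqrt2\,\nabla Y(0)$ lies in the closed linear span of this process and has covariance $\nabla\alpha(s)$ with its value at $s$. Hence $J=2\Lambda$, and Theorem~\ref{thm:risk}(b) gives the lower bound
\[
(2\pi)^{-d/2}(\det\Lambda)^{1/2}\,|D|\,(2u)^{d/2}e^{-u}.
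\]
This is the classical asymptotic value for $Y$ itself \citep{AT}. Such a Gaussian field therefore has asymptotically the smallest regional risk among all stationary fields that share its conditional limit.

\subsection{Smooth fields}

The exponent $1/2$ in this example is the smallest that smoothness permits.

\begin{thm}\label{thm:smooth}
In Case A, let $X$ have twice continuously differentiable paths and conditional limit $Z$, and let $B$ be a closed ball centered at the origin.
\begin{enumerate}
\item[(a)] If $\sup_{s\in B}\|\nabla^2X(s)\|/X(0)$ is tight under $\pr_u$ as $u\to\infty$, then $\beta\ge1/2$.
\item[(b)] Suppose that $\beta=1/2$, and that $X(\cdot)/X(0)$ converges in $\pr_u$-probability in $C^2(B)$ to a nonrandom function with Hessian $-H$ at the origin. Then $H$ is positive definite, and $Z$ is distributed as $Z^*+N^\top\nabla\alpha$, where $N\sim{\rm Normal}(0,H^{-1})$ is independent of the process $Z^*$.
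\end{enumerate}
\end{thm}

The proof is in \S\ref{S:smooth}. Part (b) is analogous to the convolution theorem of \citet{Hajek}, and its hypotheses involve no Gaussian assumption. It gives
\[
{\rm Var}\{Z(s)\}\ge\nabla\alpha(s)^\top H^{-1}\nabla\alpha(s).
\]
Moreover, wherever $\nabla\alpha(s)\neq0$, the variable $Z(s)$ has a real-analytic density, with tails at least as heavy as those of some normal law. Among the delta-Laplace margins used in applications, whose densities are proportional to $\exp\{-|(z-\mu)/\sigma|^\delta\}$, only $\delta=2$ has both properties.

\section{Discussion}\label{sec:disc}

We have shown that a conditional model at intermediate distances limits how far the highest values of a stationary field can extend, and we have characterized the joint limits on the critical scale. A modeler who wants short-range AD must give up a deterministic sloping trend, and Theorem~\ref{thm:main} shows what replaces it. A modeler who keeps such a trend with $0<\beta<1$ accepts at least the regional risk given by Theorem~\ref{thm:risk}. Since $\beta$ and $\theta$ can be estimated from different features of a gridded dataset, the inequality $\beta+\theta\ge1$ also offers a model check.

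Our results are asymptotic, so a model that they exclude may still fit well at finite thresholds. They assume exact stationarity and measurable paths. They therefore concern the stationary behavior that low-rank models such as SHOT approximate, and do not cover white-noise nuggets. Theorem~\ref{thm:main}(c) leaves out non-integrable peaks, and we have not shown that the bounds in Theorem~\ref{thm:risk}(a) are attained when $\Pi$ has a singular part. Finally, the field \eqref{eq:full} is explicit but has no simple likelihood. Sparse versions that allow fast inference remain to be found.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}\label{S:prelim}

Write $B(s,r)$ for a closed ball and $\oplus$ for Minkowski addition. The \emph{class} of a measurable process is its path modulo Lebesgue null sets. It is a random element of the Polish space $L^0$, with the topology of local convergence in measure, on which translations act continuously. We use three standard facts.

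\begin{enumerate}
\item[(F1)] The finite-dimensional distributions of a measurable process $\xi$ determine the joint law of its class and finitely many of its values. Indeed, the integrals of $\arctan\xi$ over balls generate the Borel sets of $L^0$, and their mixed moments are given by Fubini's theorem.
\item[(F2)] If $\xi$ is stochastically continuous, then $\arctan\xi(s)$ is the limit in probability of the averages of $\arctan\xi$ over small balls around $s$. So its class determines each value almost surely, by a rule that does not depend on $\xi$.
\item[(F3)] If $\xi(\omega,\cdot)$ is measurable, $T$ has a density given $\omega$, and $t_n(\omega)\to t$, then $\xi(T+t_n)\to\xi(T+t)$ in probability. This follows from continuity of translations in $L^0$.
\end{enumerate}

The next lemma is the reason why no uniformity is needed in \eqref{eq:limit}.

\begin{lem}\label{lem:shift}
Let measurable processes $\xi_n$ on $S$ converge in finite-dimensional distributions to a stochastically continuous process $\xi$. Let $h_n$ be random vectors whose norms are bounded by constants tending to zero. Then, along a subsequence, $\xi_n(s+h_n)-\xi_n(s)\to0$ in probability for almost every $s\in S$.
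\end{lem}

\begin{proof}
Put $D_n(s,s')=\min\{1,|\xi_n(s)-\xi_n(s')|\}$. Take a compact set $C$ and $\delta>0$ with $C\oplus B(0,3\delta)\subset S$. For $\|h\|\le\delta$, average the inequality $D_n(s,s+h)\le D_n(s,s')+D_n(s+h,s')$ over $s'\in B(s,\delta)\subset B(s+h,2\delta)$. Integrating over $s$ gives
\[
\int_CD_n(s,s+h)\dd s\le\frac{2}{|B(0,\delta)|}\int_{C\oplus B(0,\delta)}\int_{B(s,2\delta)}D_n(s,s')\dd s'\dd s .
\]
The right side does not involve $h$. Its expectation converges to the corresponding expression for $\xi$, which tends to zero with $\delta$ by uniform stochastic continuity on compact sets. Thus $\E D_n(s,s+h_n)\to0$ in $L^1(C)$. Exhaust $S$ by compact sets and take a diagonal subsequence.
\end{proof}

\section{Proof of Proposition~\ref{prop:order} and Theorem~\ref{thm:main}(a)}\label{S:order}

\begin{lem}\label{lem:local}
Under the assumptions of Proposition~\ref{prop:order}, for each $\varepsilon>0$ there are $M<\infty$ and events $A_u(y)\subset\{X(y)>u\}$, $y\in\R^d$, with the following properties for all large $u$:
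\begin{enumerate}
\item[(i)] $\pr[\{X(y)>u\}\setminus A_u(y)]\le\varepsilon e^{-u}$;
\item[(ii)] $A_u(y)\cap A_u(y+h)=\emptyset$ whenever $h\in K$ and $\|h\|>Mu^{\beta-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
We first find a compact set $C\subset S$ and constants $b,\eta>0$ such that
\begin{equation}\label{eq:ident}
\big|\{s\in C:\ s+h\in C,\ |\alpha(s+h)-\alpha(s)|\ge b\|h\|\}\big|\ge3\eta,\qquad h\in K .
\end{equation}
The gradients of $\alpha$ span $\R^d$. So there are $s_1,\dots,s_d\in S$ and $b>0$ with $\max_i|h^\top\nabla\alpha(s_i)|\ge2b\|h\|$ for all $h$. Choose $\delta>0$ so that each ball $B(s_i,2\delta)$ lies in $S$ and $\|\nabla\alpha-\nabla\alpha(s_i)\|\le b$ on it. If $\|h\|\le\delta$, then $|\alpha(s+h)-\alpha(s)|\ge b\|h\|$ on one of the balls $B(s_i,\delta)$. This also shows that small nonzero lags are detectable.

If $h_0\in K$ and $\|h_0\|\ge\delta$, detectability and continuity give a ball of sites $s$ and a neighborhood of $h_0$ on which $|\alpha(s+h)-\alpha(s)|$ is bounded away from zero, with $s$ and $s+h$ in a compact subset of $S$. Finitely many such neighborhoods cover $K\cap\{\|h\|\ge\delta\}$. After decreasing $b$, we obtain \eqref{eq:ident}.

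Now define
\[
A_u(y)=\Big\{X(y)>u,\ \ \big|\{s\in C:|X(y+s)-u\alpha(s)|>mu^\beta\}\big|\le\eta\Big\}.
\]
By Markov's inequality,
\[
\pr_u\{A_u(0)^c\}\le\eta^{-1}\int_C\pr_u\{|X(s)-u\alpha(s)|>mu^\beta\}\dd s .
\]
The integrand tends to zero as $m,u\to\infty$, because $\Zh(s)$ and $X(0)-u$ are tight. By dominated convergence and stationarity, (i) holds for some $m$ and all large $u$.

If $A_u(y)$ and $A_u(y+h)$ both occur, then the set in \eqref{eq:ident} contains a site $s$ for which $X(y+h+s)$ is within $mu^\beta$ of both $u\alpha(s+h)$ and $u\alpha(s)$. Hence $ub\|h\|\le2mu^\beta$, and (ii) holds with $M=2m/b$.
\end{proof}

For $h$ as in (ii), the lemma gives $\chi_u(h)\le2\varepsilon$. This proves Proposition~\ref{prop:order}.

Suppose now that \eqref{eq:limit} holds with $0\le\theta<1-\beta$. Taking $K$ to be a small ball, we get $\E\min\{1,W(t)\}=\lim_u\chi_u(\ell_ut)=0$ for all small $t\ne0$. Since $W(0)=1$, this contradicts stochastic continuity, and Theorem~\ref{thm:main}(a) follows. \qed

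\section{Proof of necessity in Theorem~\ref{thm:main}(b) and (c)}\label{S:nec}

For use in \S\ref{S:smooth}, we allow random thresholds. Under $P_n$, a threshold $u\ge n$ is drawn first, and then $X$ is drawn from $\pr_u$. We assume only that \eqref{eq:limit} holds under $P_n$ along some sequence $n\to\infty$, and write $\E_n$ for the corresponding expectation.

Put $\iota=\I(\theta=1-\beta)$ and $\iota_0=\I(\beta=0)$. For functions $(z,w)$ with $w(t)>0$, define
\[
\Sh_t(z,w)=\Big(z_t,\ \frac{w(\cdot+t)}{w(t)}\Big),\qquad
z_t=\begin{cases}z+\iota\,t^\top\nabla\alpha-\iota_0\,\alpha\log w(t)&\text{in Case A},\\ z(\cdot+t)&\text{in Case B}.\end{cases}
\]
Integrands that contain $\Sh_t(Z,W)$ are taken to be zero when $W(t)=0$.

\medskip\noindent\emph{Step 1: a two-scale time-change formula.}
Fix $t$, and let $h=\ell_ut$ and $X^h=X(\cdot+h)$. Let $\Zh^h$ and $\Wh^h_u$ be computed from $X^h$ in the same way as $\Zh$ and $\Wh_u$ are computed from $X$. For a bounded continuous function $f$ of finitely many coordinates, stationarity gives the exact identity
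\begin{equation}\label{eq:exact}
\E_n\big[f(\Zh^h,\Wh_u^h)\,\I\{X(h)>u\}\big]=\E_n\big[f(\Zh,\Wh_u)\,\I\{X(-h)>u\}\big].
\end{equation}
We have $\Wh^h_u=\Wh_u(\cdot+t)/\Wh_u(t)$ and
\[
\Zh^h(s)=\Big\{\frac{X(0)}{X(h)}\Big\}^{\beta}\Big[\Zh(s+h)+\{\alpha(s+h)-\alpha(s)\}X(0)^{1-\beta}-\alpha(s)X(0)^{-\beta}\log\Wh_u(t)\Big].
\]
On the event $X(h)>u$, the variable $\log\Wh_u(t)=X(h)-X(0)$ is bounded in probability, so the prefactor tends to one. In Case A the middle term tends to $\iota\,t^\top\nabla\alpha(s)$, and Lemma~\ref{lem:shift} lets us replace $\Zh(s+h)$ by $\Zh(s)$, along a subsequence and for almost every $s$. In Case B, $h=t$ is fixed and no replacement is needed.

The event $X(\pm h)>u$ is the event $e^{X(0)-u}\Wh_u(\pm t)>1$. Its boundary is null in the limit, because $E$ is continuous and independent of $W$. Passing to the limit in \eqref{eq:exact} and integrating out $E$ gives
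\[
\E\big[f\{\Sh_t(Z,W)\}\min\{1,W(t)\}\big]=\E\big[f(Z,W)\min\{1,W(-t)\}\big].
\]
By stochastic continuity this holds for all choices of sites. By (F1) it then holds for every nonnegative Borel function $f$ of the classes and of finitely many values.

Multiply $f$ by $\I\{w(-t)>0\}/\min\{1,w(-t)\}$. The second component of $\Sh_t(Z,W)$ takes the value $1/W(t)$ at $-t$, and $\min(1,a)/\min(1,1/a)=a$. Therefore
\begin{equation}\label{eq:TC}
\E\big[f\{\Sh_t(Z,W)\}\,W(t)\big]=\E\big[f(Z,W)\,\I\{W(-t)>0\}\big],\qquad t\in\R^d .
\end{equation}

\noindent\emph{Step 2: an anchor.}
Stochastic continuity at the origin implies $|\{W>0\}|>0$ almost surely. We now choose a map $c$ with
\[
c\{\Sh_t(z,w)\}=c(z,w)+t .
\]
In Case A with $\iota=1$, apply the linear map \eqref{eq:c} to $z$. In part (c), take minus the vector of lowest coordinatewise medians of the finite measure $w(s)\dd s$. In Case B, do the same with the measure $\I\{z(s)=1\}\dd s$.

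The last measure is finite by assumption. It is nonzero because $\Zh(s)=1+\log\Wh_u(s)/X(0)$, which shows that $Z(s)=1$ almost surely on $\{W(s)>0\}$. In Case B we also have $0\le Z(s)\le1$, since $X\ge0$ and $\pr_u\{X(s)>(1+\varepsilon)u\}\le e^{-\varepsilon u}$. In all cases, set $T=c(Z,W)$.

\medskip\noindent\emph{Step 3: the peak is integrable.}
Let $g$ be positive and integrable, and take $f(z,w)=g\{c(z,w)\}w(-t)$ in \eqref{eq:TC}. This gives $\E\{g(T)W(-t)\}\le\E g(T+t)$. Integrating over $t$, we get $\E\{g(T)\int W\}\le\int g<\infty$. Hence $I(W):=\int W$ lies in $(0,\infty)$ almost surely.

\medskip\noindent\emph{Step 4: the law of the anchor.}
Writing $c$ for $c(z,w)$, define
\[
v=\frac{w(\cdot-c)}{I(w)},\qquad
z^\circ=\begin{cases}z-\iota\,c^\top\nabla\alpha-\iota_0\,\alpha\log I(w)&\text{in Case A},\\ z(\cdot-c)&\text{in Case B}.\end{cases}
\]
The map $\Sh_t$ adds $t$ to $c$ and divides $I(w)$ by $w(t)$, so it leaves $(z^\circ,v)$ unchanged. Let $(\Zc,V)$ be obtained from $(Z,W)$ in this way. It is a storm pair, by Step 2 and the stochastic continuity of $Z$. Since $V(T)=1/I(W)$, the identities \eqref{eq:rep} hold pathwise, with the gradient term deleted if $\iota=0$.

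Let $g$ now be any nonnegative Borel function, and let $\varphi$ be a nonnegative Borel function of the classes. Take
\[
f(z,w)=\varphi(z^\circ,v)\,g(c)\,w(-t)/I(w)
\]
in \eqref{eq:TC}. This gives
\[
\E\{\varphi(\Zc,V)\,g(T+t)\,V(T+t)\}=\E\{\varphi(\Zc,V)\,g(T)\,W(-t)/I(W)\}.
\]
Integrating over $t$ yields
\begin{equation}\label{eq:cond}
\E\Big\{\varphi(\Zc,V)\int g(a)V(a)\dd a\Big\}=\E\{\varphi(\Zc,V)\,g(T)\}.
\end{equation}
Thus $T$ has density $V$ given the classes of $\Zc$ and $V$.

Finally, draw $\tilde T$ with density $V$ given the whole sample point, as in the definition of a displacement. By \eqref{eq:cond}, replacing $T$ by $\tilde T$ does not change its joint law with the classes of $\Zc$ and $V$. The processes $V(T+\cdot)=W/I(W)$ and $V(\tilde T+\cdot)$ are stochastically continuous, the latter by (F3). The same is true of $\Zc$ in Case A, and of $\Zc(T+\cdot)$ and $\Zc(\tilde T+\cdot)$ in Case B. By (F2), the replacement leaves the finite-dimensional distributions in \eqref{eq:rep} unchanged. \qed

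\section{Proof of sufficiency in Theorem~\ref{thm:main}(b) and (c)}\label{S:suff}

Let $X_0$ and $X$ be given by \eqref{eq:X0} and \eqref{eq:full}.

\medskip\noindent\emph{Step 1: skirts rarely cause exceedances.}
A skirt can exceed $u$ only if $x>u+\sqrt u$. For a compact set $D$, the expected number of skirts that exceed $u$ somewhere in $D$ is therefore at most
\begin{equation}\label{eq:skirt}
\int_{u+\sqrt u}^\infty x^{\theta d}e^{-x}\,|D\oplus B(0,x)|\dd x=o(e^{-u}).
\end{equation}

\noindent\emph{Step 2: the responsible storm.}
Use the coordinates $a=x-u$ and $t=-y/\ell_x$. The storms whose core exceeds $u$ at the origin form a Poisson process. Its intensity with respect to ${\rm d}a\dd t\,P({\rm d}\omega)$ is $e^{-u}$ times
\[
e^{-a}\,\I(x\ge1)\,\I\big[a+\log\{\kappa(\ell_x\|t\|/r_x)V(t)\}>0\big].
\]
This function is bounded by $e^{-a}\,\I\{a+\log V(t)>0\}$ and converges to it pointwise, because $\ell_x/r_x\to0$. The bound is a probability density, so the convergence holds in $L^1$. Let $(a,T,\omega)$ have this density. Then $\omega$ has law $P$, $T$ has density $V$ given $\omega$, and $E=a+\log V(T)$ is unit exponential and independent of $(T,\omega)$.

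Together with Step 1, this shows that $\pr\{X_0(0)>u\}\sim e^{-u}$. It also shows that, up to an error $o(1)$ in total variation, the field $X_0$ given $X_0(0)>u$ is distributed as
\begin{equation}\label{eq:onestorm}
\max\{G_x(\cdot+\ell_xT,\omega),\ R_u(\cdot)\},\qquad x=u+a .
\end{equation}
Here $R_u$ is the maximum over the remaining storms. Its value at any nonrandom site is stochastically smaller than $X_0(0)$, and hence is $O_P(1)$.

\medskip\noindent\emph{Step 3: margins.}
By Step 2, $1-F(x)\sim e^{-x}$. Thus $|X-X_0|\le\epsilon(X_0)$ for a bounded nonrandom function $\epsilon$ that vanishes at infinity. It follows that the events $\{X(0)>u\}$ and $\{X_0(0)>u\}$ differ by an event of probability $o(e^{-u})$. So we may compute limits under $\pr_u$ from \eqref{eq:onestorm}.

\medskip\noindent\emph{Step 4: the two limits.}
Since the skirt is at most $x-\sqrt x$, we have $X(0)=x+\log V(T)+o_P(1)=u+E+o_P(1)$. By (F3), applied conditionally on $(a,\omega)$,
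\[
\exp\{X(\ell_ut)-x\}=V(T+t\ell_u/\ell_x)+o_P(1)=V(T+t)+o_P(1).
\]
Hence $\Wh_u(t)\to V(T+t)/V(T)$ in probability.

In Case A, fix $s\in S$. For large $u$, the core does not reach $s+\ell_xT$ and $\psi_x(s+\ell_xT)=1$. The law of $(a,T,\omega)$ is absolutely continuous with respect to ${\rm d}a\dd t\,P({\rm d}\omega)$, and $\Zc$ is stochastically continuous. So $\Zc(s+\ell_xT)\to \Zc(s)$ in probability. As $0<\alpha(s)<1$, with probability tending to one neither the cap $x-\sqrt x$ nor $R_u(s)$ affects the value at $s$. Therefore
\[
X(s)=x\alpha(s)+x^\beta\big\{x^{1-\beta-\theta}\,T^\top\nabla\alpha(s)+\Zc(s)+o_P(1)\big\}.
\]
Subtracting $\alpha(s)X(0)$ and dividing by $X(0)^\beta$ gives the stated limit for $\Zh(s)$.

In Case B, $X(s)/x$ tends to one if $V(T+s)>0$, and to $\Zc(T+s)$ otherwise. In the first event $\Zc(T+s)=1$ almost surely, so the limit is $\Zc(T+s)$ in both. All these limits hold in probability, and hence jointly. \qed

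\section{Proof of Theorem~\ref{thm:risk}}\label{S:risk}

(a) Let $Q_t$ be the law of $Z-t^\top\nabla\alpha$ on $\R^S$. In the coordinates $(z^\perp,c(z))$, the first marginal of $Q_t$ does not depend on $t$, and the conditional law of the second coordinate is $\Pi(\cdot+t)$. So the right side of (a) equals $\|\bigvee_je^{-x_j}Q_{t_j}\|$.

Put $\xi_u(s)=\{X(s)-u\alpha(s)\}/u^\beta$ and $h=\ell_ut_j$. By stationarity, the law of $\xi_u$ given $X(h)>u+x_j$ is the law under $\pr_{u+x_j}$ of
\[
s\mapsto\{X(0)/u\}^\beta\,\Zh(s-h)+\alpha(s-h)\frac{X(0)-u}{u^\beta}+u^{1-\beta}\{\alpha(s-h)-\alpha(s)\}.
\]
Start from a sequence of thresholds that realizes the lower limit in (a). By Lemma~\ref{lem:shift}, and because $\beta>0$, there are a subsequence and a set $S_0\subset S$ of full measure on which these finite-dimensional distributions converge to those of $Q_{t_j}$, for every $j$.

Let $\varphi_1,\dots,\varphi_n\ge0$ be continuous functions of finitely many coordinates in $S_0$, with $\sum_j\varphi_j\le1$. Then
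\begin{align*}
e^u\,\pr\{X(\ell_ut_j)>u+x_j\text{ for some }j\}
&\ge\sum_je^u\,\E\big[\varphi_j(\xi_u)\,\I\{X(\ell_ut_j)>u+x_j\}\big]\\
&\to\sum_je^{-x_j}\int\varphi_j\dd Q_{t_j}.
\end{align*}
The mass $\|\bigvee_je^{-x_j}Q_{t_j}\|$ is the supremum of $\sum_je^{-x_j}Q_{t_j}(B_j)$ over disjoint measurable sets $B_j$. Since $S_0$ is dense and $Z$ is stochastically continuous, the indicator of each $B_j$ can be approximated in $L^1(\sum_iQ_{t_i})$ by continuous $[0,1]$-valued functions of finitely many coordinates in $S_0$. Dividing these functions by the maximum of one and their sum gives admissible $\varphi_j$ with the same limits. This proves (a).

\medskip
(b) For $\delta=2^{-k}$, let
\[
p_\delta=\E\max_{a\in\delta\mathbb Z^d}\Pi\{a+[0,\delta)^d\}.
\]
The maximum inside the expectation, divided by $\delta^d$, increases to $\|\Pi\|_\infty$ as $k\to\infty$. Hence $\delta^{-d}p_\delta\to\HH$.

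Let $L=\{0,\delta,\dots,(n-1)\delta\}^d$. If $C$ is a maximizing cube, the cubes $C-t$, $t\in L$, are disjoint, and $\Pi(\cdot+t)$ gives mass $\Pi(C)$ to $C-t$. Part (a) therefore gives
\begin{equation}\label{eq:block}
\liminf_{u\to\infty}e^u\,\pr\Big\{\max_{t\in L}X(\ell_ut)>u\Big\}\ge n^dp_\delta .
\end{equation}
Fix $\varepsilon\in(0,p_\delta)$, and take $M$ and $A_u$ from Lemma~\ref{lem:local} with $K=D-D$. Place translates of $\ell_uL$ on a cubic lattice with spacing $(n\delta+M)\ell_u$. The number of translates inside $D$ is asymptotic to $|D|\{(n\delta+M)\ell_u\}^{-d}$.

For each translate, consider the union of the events $A_u(y)$ over its points $y$. By \eqref{eq:block}, stationarity and Lemma~\ref{lem:local}(i), each union has probability at least $n^d\{p_\delta-\varepsilon+o(1)\}e^{-u}$. Points in different translates are more than $M\ell_u$ apart, so the unions are disjoint by Lemma~\ref{lem:local}(ii). Each of them implies $\sup_DX>u$. The lower limit in (b) is thus at least
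\[
|D|\,n^d(p_\delta-\varepsilon)/(n\delta+M)^d .
\]
The constant $M$ does not depend on $n$. Let $n\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$.

\medskip
(c) Take a jointly measurable density $V$ of $\Pi$, truncated at its essential supremum so that $\sup V=\|\Pi\|_\infty$. Then $(Z^\perp,V)$ is a storm pair, and $(Z^\perp,T)$ has the law of $(Z^\perp,c(Z))$. By Theorem~\ref{thm:main}, the field \eqref{eq:full} has conditional limit $Z$, and $W=V(T+\cdot)/V(T)$.

Split the event in (a) according to the first index $j$ at which an exceedance occurs. By stationarity and \eqref{eq:limit}, $e^u$ times the probability of the $j$th piece converges to
\[
\E\Big\{e^{-x_j}-\max_{i<j}e^{-x_i}W(t_i-t_j)\Big\}_+
=\E\int\Big\{e^{-x_j}V(a+t_j)-\max_{i<j}e^{-x_i}V(a+t_i)\Big\}_+\dd a ,
\]
where an empty maximum is zero. These terms sum to $\E\int\max_je^{-x_j}V(a+t_j)\dd a$, which is the bound in (a).

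For (b), we may assume that $\HH<\infty$. The expected number of cores that exceed $u$ somewhere in $D$ is at most
\[
\E\int_1^\infty x^{\theta d}e^{-x}\,|D\oplus B(0,r_x)|\;\I(x+\log\sup V>u)\dd x .
\]
Substitute $x=u+a$ and divide by $u^{\theta d}e^{-u}$. For $u\ge1$, the integrand is bounded by a constant times $(1+a_+)^{\theta d}e^{-a}\,\I(a>-\log\sup V)$, which is integrable because $\E\sup V<\infty$. By dominated convergence, the ratio tends to $|D|\,\E\sup V=\HH|D|$. Skirts are negligible by \eqref{eq:skirt}, and Step 3 of \S\ref{S:suff} transfers this upper bound from $X_0$ to $X$. It matches the lower bound in (b). \qed

\section{Proof of Corollary~\ref{cor:gauss}}\label{S:gauss}

Let $m(Z^\perp)$ be the mean of $\Pi$, and put $\tilde c(z)=c(z)-m(z^\perp)$. Then $\tilde c(z+t^\top\nabla\alpha)=\tilde c(z)+t$. The vector $N=\tilde c(Z)$ lies in the closed linear span of the centered process $Z$. It is ${\rm Normal}(0,\Sigma)$ and is independent of $Z-N^\top\nabla\alpha$, which is a function of $Z^\perp$. Hence ${\rm Cov}\{N,Z(s)\}=\Sigma\nabla\alpha(s)$. If $\Sigma$ is nonsingular, then $\Sigma^{-1}N$ represents $\nabla\alpha$ in the reproducing kernel Hilbert space, and the Gram matrix is $\Sigma^{-1}$.

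Conversely, suppose that a vector $\Gamma$ in this span satisfies ${\rm Cov}\{\Gamma,Z(s)\}=\nabla\alpha(s)$ for all $s\in S$. Its covariance matrix $J$ is nonsingular, by linear independence. The process $Z'=Z-(J^{-1}\Gamma)^\top\nabla\alpha$ is independent of $\Gamma$ and determines $Z^\perp$, and $c(Z)=c(Z')+J^{-1}\Gamma$. So $\Sigma\ge J^{-1}$, and $\Sigma$ is nonsingular.

If $Z$ has the representation \eqref{eq:rep}, then $\tilde c(Z)=\tilde c(\Zc)+T$. Given $\omega$, this vector has density $\tilde V=V\{\cdot-\tilde c(\Zc)\}$. Thus $\E\tilde V$ is a density of the ${\rm Normal}(0,\Sigma)$ law. This is impossible if $\Sigma$ is singular, and in that case $\HH=\infty$ by definition.

Now let $\Sigma$ be nonsingular. Since $\tilde V$ generates the same $W$ as $V$, necessity in (b) follows. For sufficiency, take $\Zc$ independent of $V$ and distributed as $Z-N^\top\nabla\alpha$. Then $T$ is ${\rm Normal}(0,\Sigma)$ and independent of $\Zc$, so \eqref{eq:rep} reproduces $Z$.

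In (a), $\HH$ is the maximum of the normal density. The bound on $\chi_u$ and its sharpness follow from Theorem~\ref{thm:risk} with $t_1=0$, $t_2=t$ and $x_1=x_2=0$. Indeed, the normalized probability there is $2-\chi_u(\ell_ut)$, and the lower bound is $2\Phi\{(t^\top Jt)^{1/2}/2\}$.

For (c), suppose that $W$ is generated by a fixed density $f$. Then $W/I(W)$ is almost surely a translate of $f$. So the random density in (b) is $f(\cdot-A)$ for a random vector $A$, which can be read from its medians. The convolution of $f$ with the law of $A$ is then ${\rm Normal}(0,\Sigma)$. By the theorem of \citet{Cramer}, independent summands of a normal variable are normal, possibly degenerate. Applying this to all one-dimensional projections shows that $f$ is normal, with covariance $\Sigma_f\le\Sigma$. For the converse, center $f$ and take $A\sim{\rm Normal}(0,\Sigma-\Sigma_f)$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{S:smooth}

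(a) Suppose that $\beta<1/2$. Choose $\gamma\in(1/2,1-\beta)$ and let $h_u=u^{-\gamma}e_1$. Under $\pr_u$,
\[
X(h_u)+X(-h_u)-2X(0)=O_P(u^{1-2\gamma})=o_P(1).
\]
Since $X(0)-u$ is unit exponential, one of $X(h_u)$ and $X(-h_u)$ exceeds $u$ with probability tending to one. By stationarity $\chi_u(h_u)=\chi_u(-h_u)$, so $\liminf_u\chi_u(h_u)\ge1/2$. But $h_u\to0$ and $\|h_u\|/u^{\beta-1}\to\infty$, which contradicts Proposition~\ref{prop:order}.

\medskip
(b) Let $\widehat\Gamma=\nabla X(0)/X(0)^{1/2}$. By Taylor's theorem, under $\pr_u$,
\begin{equation}\label{eq:taylor}
X(t/\sqrt u)-X(0)=\{X(0)/u\}^{1/2}\,t^\top\widehat\Gamma-\tfrac12t^\top Ht+o_P(1).
\end{equation}
For every $h$ and $M>0$, we have $\pr_u\{X(h)-X(0)>M\}\le e^u\,\pr\{X(h)>u+M\}=e^{-M}$. Taking $t=\pm e_j$ in \eqref{eq:taylor} shows that $\widehat\Gamma$ is tight.

Define $P_n$ as in \S\ref{S:nec}, with $u$ uniform on $[n,2n]$. Given $X(0)-u=a$, the variable $X(0)$ is uniform on $[n+a,2n+a]$. Moreover, the conditional law of $X$ given $(u,X(0))$ depends only on $X(0)$. So the joint law of $X(0)-u$ and $X$ is within $O(1/n)$ of a product law in total variation. Note that $\widehat\Gamma$ and $\Zh$ are functions of $X$ alone.

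Along a subsequence, $\widehat\Gamma$ and the values of $\Zh$ on a countable dense set converge jointly in law. The convergence extends to all sites, because $\E_n\min\{1,|\Zh(s)-\Zh(s')|\}$ converges to the corresponding quantity for the stochastically continuous process $Z$. Call the limit $(\Gamma,Z)$. By \eqref{eq:taylor} and the asymptotic independence just shown, \eqref{eq:limit} holds along this subsequence with $\theta=1/2$ and
\[
W(t)=\exp\big(t^\top\Gamma-\tfrac12t^\top Ht\big).
\]
Step 3 of \S\ref{S:nec} shows that $W$ is integrable, so $H$ is positive definite. The density $V$ of Step 4 is then normal, with covariance $H^{-1}$ and a random mean $\mu$. By \eqref{eq:cond} and (F2), $N=T-\mu$ is ${\rm Normal}(0,H^{-1})$ and independent of $Z^*=\Zc+\mu^\top\nabla\alpha$. Finally, $Z=\Zc+T^\top\nabla\alpha=Z^*+N^\top\nabla\alpha$. \qed

\end{document}
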